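# Multiple Testing with the Oracle Constant in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In sparse regression with rare and weak signals, Ji and Zhao showed that the optimal marginal false non-discovery rate (mFNR) can be attained up to a factor $p^{o(1)}$ while the marginal false discovery rate is controlled. Their theorem needs weakly correlated predictors and positive signals of nearly equal size. We reduce the factor to $1+O(1/\log p)$ and remove both restrictions. One data-driven, polynomial-time method achieves this for every well-conditioned correlation matrix with bounded absolute row sums, and for an unknown nonparametric signal distribution satisfying a local mass condition. Under a separation condition that covers the setting of Ji and Zhao, we compute the optimal mFNR with its constant. Examples show that stronger correlation changes even the exponent, and that the local mass condition cannot be deleted.

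## 1 Introduction

Consider the linear model
$$Y=X\beta+z,\qquad z\sim N(0,I_n),$$
where the number $p$ of predictors may be much larger than $n$. We test the hypotheses $H_j:\beta_j=0$ simultaneously. A rule $\delta\in\{0,1\}^p$ makes $R$ rejections, consisting of $\mathrm{FP}$ false and $\mathrm{TP}$ true ones, and misses $\mathrm{FN}$ nonzero coefficients. Its marginal error rates are
$$\mathrm{mFDR}=\frac{E\,\mathrm{FP}}{ER},\qquad \mathrm{mFNR}=\frac{E\,\mathrm{FN}}{p-ER}.$$

Suppose that a fraction $p^{-\vartheta}$ of the coefficients are nonzero, with size about $\sqrt{2r\log p}$, where $r>\vartheta$. Building on Ji and Jin (2012), Ji and Zhao (2014, Theorem 3.3) proved that their UPT method satisfies
$$\mathrm{mFDR}\le\alpha(1+o(1)),\qquad \mathrm{mFNR}\le L_p\,p^{-\vartheta-(\sqrt r-\sqrt\vartheta)^2},\tag{1}$$
with an unspecified factor $L_p=p^{o(1)}$. (We quote the exponent with the sign obtained in their proof.) They assume that the signals are positive and lie in a narrow interval. They also assume that, in every row of the correlation matrix, the absolute entries on each side of the diagonal sum to less than $1/2$. The factor $L_p$ hides the entire dependence on $\alpha$, and it allows a method to miss unboundedly many times more signals than necessary.

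Related work under dependence also determines exponents. Li and Zhong (2014) proved an analogue of (1) for two-sample means, with a second-order calibration of the threshold but the same unspecified factor. Jin, Zhang and Zhang (2014) found the optimal Hamming exponent for sparse Gram matrices. Ke, Liu and Ma (2020) computed error exponents of the knockoff filter and the Gaussian mirror.

More precise results are known for independent observations. Bogdan et al. (2011) studied ratio optimality for a Bayes classification risk, and Rabinovich et al. (2020) obtained rates up to constants among threshold rules. Abraham, Castillo and Roquain (2021) found the exact minimax risk at the boundary, where it is of constant order.

Thresholding the local fdr is optimal when the model is known (Sun and Cai, 2007; Xie et al., 2011), but under dependence this statistic is a sum over $2^p$ supports. Karmakar, Heller and Rosset (2022) use neighborhoods to obtain a computable relaxation. For isotropic regression with $n\asymp p$, Ahn, Lin and Mei (2022) give procedures whose power is conjecturally optimal up to a small additive error. In our regime the mFNR is polynomially small, so a multiplicative comparison is needed.

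We introduce a method called Localized Posterior Testing (LPT) and prove that
$$\mathrm{mFDR}=\alpha+o(1),\qquad \mathrm{mFNR}\le\Big(1+\frac{C}{\log p}\Big)\mathrm{mFNR}^*_\alpha .$$
Here $\mathrm{mFNR}^*_\alpha$ is the best value over all level-$\alpha$ rules, including rules that know the distribution of the coefficients. Correlations may be strong, and signals may have both signs and a wide range of sizes. The proof shows that posterior odds can be computed locally with vanishing relative error. It also shows that the signal distribution can be learned well enough to preserve this relative error, even for events too rare to occur in the sample.

Section 2 gives the model and a lower bound. Section 3 presents the method and the main theorems, and Section 4 works out two examples. Section 5 concludes. All proofs are in Section 6.

## 2 The Rare/Weak Model and a Sharp Lower Bound of mFNR

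Fix $0<\vartheta<1$, $r>\vartheta$ and $0<\alpha<1$. Put
$$\ell=\log p,\quad \epsilon=p^{-\vartheta},\quad s=p\epsilon,\quad \tau=\sqrt{2r\ell},\quad t_0=\sqrt{2\vartheta\ell},\quad \zeta=(\sqrt r-\sqrt\vartheta)^2 .$$
Let $X,\beta,z$ be independent. The rows of $X$ are i.i.d. $N(0,\Omega/n)$. The $\beta_j$ are i.i.d., equal to $0$ with probability $1-\epsilon$ and drawn from $h$ otherwise. Both $\Omega$ and $h$ may depend on $p$. We assume throughout that, for fixed $A>1$, $B\ge1$ and $\varphi>1-\vartheta$:

- **(C1)** $n\ge p^\varphi$.
- **(C2)** $\Omega$ has unit diagonal, $\lambda_{\min}(\Omega)\ge1/A$, and $\max_j\sum_k|\Omega_{jk}|\le A$.
- **(C3)** $h$ is supported in $\{\tau\le|b|\le B\tau\}$.

Write $\|b\|_\Omega^2=b'\Omega b$. Let $\mathrm{mFNR}^*_\alpha$ be the infimum of the mFNR over all rules with $\mathrm{mFDR}\le\alpha$. These rules may be randomized and may depend on $(\epsilon,h,\Omega)$. Define
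$$\bar\alpha=\frac{\alpha}{1-\alpha},\qquad t_\alpha=\bar\Phi^{-1}(\bar\alpha\epsilon),\qquad \Psi_\alpha=\int\Phi(t_\alpha-|b|)\,h(db).$$

**Theorem 2.1.** *Every rule with $\mathrm{mFDR}\le\alpha+o(1)$ has $\mathrm{mFNR}\ge(1-o(1))\,\epsilon\Psi_\alpha$. If $h$ is the point mass at $\tau$, then, with $\gamma=\sqrt{r/\vartheta}-1$,*
$$\epsilon\Psi_\alpha\sim\frac1\gamma\Big(\frac{1-\alpha}{\alpha}\Big)^{\gamma}(4\pi\vartheta\log p)^{-(1+\gamma)/2}\,p^{-\vartheta-\zeta}.\tag{2}$$

Theorem 3.3 gives conditions under which this bound is attained. Our main result, Theorem 3.2, compares LPT directly with $\mathrm{mFNR}^*_\alpha$, so it also covers designs for which the bound is unattainable.

## 3 The LPT Method and Upper Bound

The method uses only $X$, $Y$ and $\alpha$. Set
$$K=\lceil\log\ell\rceil,\qquad w=\ell^{1/4},\qquad q=e^{-w},\qquad \kappa=p^{-1/K}.$$
Let $G=X'X$ and $\tilde Y=X'Y$. Join $i\ne k$ by an edge if $|G_{ik}|>\ell^{-2}$, and let $N_j$ be the ball of radius $K$ about $j$ in this graph.

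Given a set $N\ni j$, a vector $y$, a matrix $\Gamma$ and a finite measure $\nu$, put $Z(\emptyset)=1$ and
$$Z(S)=\int e^{\,b'y_S-b'\Gamma_{SS}b/2}\,\nu^{\otimes S}(db),\qquad 
O_j(N,y,\Gamma,\nu)=\frac{\sum_{S\subset N,\ |S|\le K,\ j\in S}Z(S)}{\sum_{S\subset N,\ |S|\le K,\ j\notin S}Z(S)}.\tag{3}$$

The method has five steps.

1. **Count the signals.** Call $j$ a peak if $|\tilde Y_j|\ge|\tilde Y_k|$ for all its neighbors $k$. Let $\mathcal P(t)$ be the set of peaks with $|\tilde Y_j|\ge t$. Let $\hat t$ be the least positive integer $t$ with $p\bar\Phi(t)\le\kappa|\mathcal P(t)|$. Put $\mathcal P=\mathcal P(\hat t)$ and $\hat s=|\mathcal P|$.

2. **Locate the support of $h$.** Call an integer $x$ *dense* if $|\tilde Y_j-x|\le w/2$ for at least $q\hat s$ indices $j\in\mathcal P$. Let $\mathcal A$ be the union of the intervals $[x-w,x+w]$ over dense $x$.

3. **Fit $h$.** Consider probability measures $\hat h$ on $\mathcal A\cap\kappa\mathbb Z$ that give mass at least $q$ to each of these intervals. Choose one that minimizes the largest absolute real or imaginary part of
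$$e^{-\xi^2/2}\int e^{\mathrm i\xi b}\,\hat h(db)-\frac1{\hat s}\sum_{j\in\mathcal P}e^{\mathrm i\xi\tilde Y_j},\qquad \xi\in\kappa\mathbb Z\cap[-\ell,\ell].$$

4. **Rank.** Put $\hat\nu=(\hat s/p)\hat h$ and $\hat O_j=O_j(N_j,\tilde Y,G,\hat\nu)$. Reject the $\hat R=\lceil(1+q)\hat s/(1-\alpha)\rceil$ hypotheses with the largest $\hat O_j$.

5. **Reject unexplained coordinates.** Also reject every $H_j$ for which both of the following fail.
   - (a) $(\tilde Y_T'G_{TT}^{-1}\tilde Y_T)^{1/2}\le\sqrt{2\log(p/\hat s)}+w$ for all $T\subset N_j$ with $|T|\le K$.
   - (b) There are an index $k$ and a dense $x$ such that $|\tilde Y_i-G_{ik}x|\le w$ for all $i\in N_j$.

If a step is undefined, nothing is rejected. Condition (a) says that the data near $j$ look like noise, and (b) says that they look like one ordinary signal. All other patterns are rare enough to be rejected at negligible cost.

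Step 1 is a Benjamini–Hochberg (1995) threshold applied to peaks. The thresholded Gram graph and the local chi-square statistics come from Ji and Jin (2012) and Jin, Zhang and Zhang (2014).

**Theorem 3.1.** *For every $D>0$ and all large $p$, with probability at least $1-p^{-D}$, LPT runs in polynomial time and $\mathrm{FP}/R=\alpha+O(\sqrt q)$. Its FDR and mFDR both equal $\alpha+O(\sqrt q)$.*

The error $\sqrt q$ is smaller than every negative power of $\log p$. For optimality we use the local mass condition

- **(M)** $h([b-1,b+1])\ge(\log p)^{-A}$ for every $b$ in the support of $h$.

For example, let $h$ be the law of $\tau U$ for a fixed random variable $U$. Then (M) holds if $U$ takes finitely many values, or if it is supported on finitely many intervals with a density bounded below.

**Theorem 3.2.** *Assume (M). There is a constant $C$, depending only on $(\vartheta,r,\varphi,A,B,\alpha)$, such that for all large $p$ the LPT method satisfies*
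$$\mathrm{mFNR}\le\Big(1+\frac C{\log p}\Big)\,\mathrm{mFNR}^*_\alpha .$$

We next evaluate the optimum. The following separation condition makes two kinds of error negligible: mistaking a cluster of signals for noise, and mistaking a set of signals for a different single signal.

- **(S)** There is $c_0>0$ such that, for all $p$, all nonempty $S$, all $u\in[1,B]^S$ (extended by zero), all $v\in[1,B]$ and all $k$,
$$(|S|-1)\vartheta+\big(\sqrt r\,\|u\|_\Omega-\sqrt\vartheta\big)_+^2\ge\zeta+c_0\quad\text{if }|S|\ge2,\tag{4}$$
$$(|S|-1)\vartheta+r\|u-ve_k\|_\Omega^2\ge\zeta+c_0\quad\text{if }S\ne\{k\}.\tag{5}$$

For instance, if $r<4\vartheta$, then $\zeta<\min(\vartheta,r/4)$. In that case (S) holds for every $B$ as soon as the off-diagonal entries of $\Omega$ are at most $7/8$.

**Theorem 3.3.** *Assume (S). Suppose that $h$ is supported in $[\tau,B\tau]$ and that $\liminf_p h([\tau,(1+\psi)\tau])>0$ for every $\psi>0$. Then, whether or not (M) holds,*
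$$\mathrm{mFNR}(\mathrm{LPT})\sim\mathrm{mFNR}^*_\alpha\sim\epsilon\Psi_\alpha .$$

**Corollary 3.1.** *The assumptions of Theorem 3.3 of Ji and Zhao (2014) imply those of Theorem 3.3 above. In their setting, LPT is therefore optimal up to a factor $1+o(1)$, and its mFNR is at most $1+o(1)$ times the right side of (2).*

## 4 Examples

*Example 1.* Let $\Omega$ be block diagonal with blocks $\begin{pmatrix}1&a\\a&1\end{pmatrix}$, where $|a|<1$ is fixed. This design appears in Ji and Zhao (2014) and Ke, Liu and Ma (2020). Let $h$ be the point mass at $\tau$, and put
$$\zeta_2=2r(1-a),\qquad \zeta_3=\vartheta+\big(\sqrt{2r(1+a)}-\sqrt\vartheta\big)_+^2 .$$

**Theorem 4.1.** *In this example,*
$$\mathrm{mFNR}^*_\alpha\sim\begin{cases}
\epsilon\,\Phi(t_\alpha-\tau),&\zeta<\min(\zeta_2,\zeta_3),\\[2pt]
\epsilon\,\Phi\big(\bar\Phi^{-1}(\bar\alpha)-\tau\sqrt{2-2a}\big),&\zeta_2<\zeta\text{ and }\alpha<1/2,\\[2pt]
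\epsilon^2\,\Phi\big(t_\alpha-\tau\sqrt{2+2a}\big),&\zeta_3<\zeta.
\end{cases}$$
*If $\zeta_2<\zeta$ and $\alpha>1/2$, then $\mathrm{mFNR}^*_\alpha=p^{-\vartheta-\zeta+o(1)}$.*

In the second and third cases no rule attains the exponent in (1). When $\zeta_2<\zeta$, the optimal exponent jumps at $\alpha=1/2$, beyond which one can afford to reject both members of a block. By Theorem 3.2, LPT matches the optimum in all these cases without being told which one applies.

*Example 2.* Let $\Omega=I$ and $r(B-1)^2>2+\zeta$. Let $h$ be the point mass at $B\tau$, and obtain $h'$ by moving mass $p^{-2}$ to $-\tau$.

**Theorem 4.2.** *Suppose that a rule has $\mathrm{mFDR}\le\alpha+o(1)$ and $\mathrm{mFNR}\le(1+o(1))\mathrm{mFNR}^*_\alpha$ under $h$. Then $\mathrm{mFNR}/\mathrm{mFNR}^*_\alpha\to\infty$ under $h'$.*

Thus no valid data-driven method satisfies Theorem 3.2 with (M) deleted.

## 5 Conclusion

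Under (C1)–(C3) and (M), learning the sparsity, the correlations and the signal distribution costs nothing to first order in the mFNR. Neither does the restriction to polynomial time. Under the separation condition the optimum is explicit, and (2) shows how it depends on $\alpha$.

The results are asymptotic. The sequences $K,w,q,\kappa$ were chosen for the proofs, and we make no claim about performance at moderate $p$. Like Ji and Zhao, we assume a Gaussian design and a known noise variance, and we allow a vanishing excess over the nominal level.

## 6 Appendix

The positive constants $c,C$ may change from line to line. A statement holds *w.h.p.* if, for each $D$, it holds with probability at least $1-p^{-D}$ for large $p$, with constants that may depend on $D$. Every target rate below is at least a fixed power of $1/p$. Hence the exceptional events are negligible once $D$ is fixed and large.

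A *signal* is an index with $\beta_j\ne0$. Vectors indexed by a subset are identified with their extensions by zero. We often use the following consequence of Mills' ratio: moving an argument of size $O(\tau)$ by $\psi/\tau$, with $\psi$ bounded, changes $\Phi$ and $\bar\Phi$ by a factor $e^{O(\psi)}$.

Let $\mathcal G^-$ and $\mathcal G^+$ be the deterministic graphs with edges $|\Omega_{ik}|>2\ell^{-2}$ and $|\Omega_{ik}|>\ell^{-2}/2$, respectively. Denote their balls of radius $\rho$ by $N_j^\pm(\rho)$. Their degrees are at most $2A\ell^2$. So a ball of radius $2K+2$ has $e^{O(K^2)}$ nodes and at most $\Lambda=e^{O(K^3)}$ subsets of size at most $K$. For all fixed $c,C$,
$$p^{-c}\ll\kappa\ll q^C,\qquad (\Lambda\ell)^C\ll1/q .$$

**Lemma 6.1.** *There are vectors $W\sim N(0,\Omega)$ and $W^\circ$, independent of $\beta$, such that the following hold w.h.p.*

*(i) All entries of $G-\Omega$, $(G-\Omega)\beta$ and $X'z-W$ are $O(p^{-c})$. The number of signals is $s(1+O(p^{-c}))$, and $\|W-W^\circ\|_\infty\le\ell^{-2}$.*

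*(ii) Each $N_j^+(K+1)$ contains at most $C$ signals, and $\|W_T\|_2\le C\tau$ for each of its subsets $T$ with $|T|\le K$.*

*(iii) For all $i$ and $d\in\{2\ell^{-2},\kappa\}$, we have $\sum_{k:|\Omega_{ik}|\le d}|\Omega_{ik}\beta_k|\le Cd\tau$.*

*(iv) Fix sets $M_1,\dots,M_p$ of size $p^{o(1)}$, with each index lying in at most $p^{o(1)}$ of them. Fix indicators $I_j$, each a function of $(\beta_i,W_i^\circ)_{i\in M_j}$ and its own independent randomizer. Then $\sum_jI_j\le(1+\kappa)\sum_jEI_j+p^{o(1)}$.*

**Proof.** Put $W=\sqrt n\,X'z/\|z\|_2$. Given $(z,\beta)$, it is $N(0,\Omega)$. Chernoff's bound gives the number of signals, so $\|\beta\|_2^2\le Cs\ell$. By Bernstein's inequality for products of Gaussians, the entries of $G-\Omega$ are $O(\sqrt{\ell/n})$ and those of $(G-\Omega)\beta$ are $O(\|\beta\|_2\sqrt{\ell/n})$. Also $\|z\|_2/\sqrt n=1+O(\sqrt{\ell/n})$ and $\|W\|_\infty\le C\tau$. Now (C1) gives the first claims in (i).

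Write $W=\Omega^{1/2}g$ with $g$ standard normal. The matrix $\Omega/A-I$ has operator norm at most $1-A^{-2}$ and absolute row sums at most $2$. Truncate the series
$$\Omega^{1/2}=\sqrt A\sum_{k\ge0}\binom{1/2}{k}(\Omega/A-I)^k$$
after $C\log\ell$ terms. The result is within $\ell^{-3}$ of $\Omega^{1/2}$ in operator norm and has absolute row sums at most $\ell^{C'}$. Deleting its entries of modulus below $\ell^{-C'-6}$ changes each row by at most $\ell^{-3}$ in Euclidean norm. This leaves a symmetric matrix $Q$ with at most $\ell^{2C'+6}$ nonzero entries per row. Put $W^\circ=Qg$. Each $W_i-W_i^\circ$ is centered Gaussian with standard deviation at most $2\ell^{-3}$, which completes (i).

A given ball contains $m$ or more signals with probability at most $(\epsilon e^{CK^2})^m$. Together with the bound $P(\chi_K>\sqrt K+t)\le e^{-t^2/2}$ and a union bound, this gives (ii).

For (iii), let $V=\sum_{k:|\Omega_{ik}|\le d}|\Omega_{ik}|1\{\beta_k\ne0\}$. Convexity gives $E\exp(\vartheta\ell V/(2d))\le\exp(\epsilon p^{\vartheta/2}A/d)\le2$. Apply Markov's inequality.

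For (iv), each $I_j$ shares one of the independent variables $(\beta_i,g_i)$ with at most $p^{o(1)}$ other indicators. As in Janson (2004), greedy coloring splits the indicators into $p^{o(1)}$ classes of independent variables. By Bernstein's inequality, the sum in each class is w.h.p. at most $1+\kappa$ times its mean plus $C\ell/\kappa$. Add these bounds. ∎

We also apply (iv) to events defined through $W$, by passing to $W^\circ$ and then back to $W$ to bound the mean. This moves each coordinate by at most $2\ell^{-2}$.

By (i), the graph used by LPT lies between $\mathcal G^-$ and $\mathcal G^+$. By (i) and (iii), if $S$ contains all the signals in $N_i^-(1)$, then
$$\tilde Y_i=(\Omega\beta_S)_i+W_i+O(\ell^{-3/2}).\tag{6}$$

**Lemma 6.2.** *Let $|J|\le2$, and let $b^0,b^1\in\mathbb R^J$ have norm $O(\tau)$. Suppose that a test based on $(X,Y,\beta_{J^c})$ rejects with probability $a_0$ when $\beta_J=b^0$. Then, when $\beta_J=b^1$, it accepts with probability at least*
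$$\Phi\big(\bar\Phi^{-1}(a_0)-\|b^1-b^0\|_\Omega-1/\ell\big)-p^{-D}.$$
*The same holds for probabilities averaged over several such problems with a common value of $\|b^1-b^0\|_\Omega$.*

**Proof.** Condition on $X$ and $\beta_{J^c}$. The Neyman–Pearson lemma gives the bound $\Phi(\bar\Phi^{-1}(a_0')-d)$, where $a_0'$ is the conditional level and $d=\|X(b^1-b^0)\|_2$. W.h.p., $d\le\|b^1-b^0\|_\Omega+1/\ell$. The bound is convex in $a_0'$, so Jensen's inequality gives both claims. ∎

**Proof of Theorem 2.1.** The constraint gives $E\,\mathrm{FP}\le(\bar\alpha+o(1))s$. So the average null rejection probability $a_0$ satisfies $\bar\Phi^{-1}(a_0)\ge t_\alpha-o(1/\tau)$. Apply Lemma 6.2 with $J=\{j\}$, $b^0=0$ and $b^1=b$. Average over $j$ and integrate against $h$. This gives $E\,\mathrm{FN}\ge(1-o(1))s\Psi_\alpha$, and $\mathrm{mFNR}\ge E\,\mathrm{FN}/p$.

By Mills' ratio, $t_\alpha=t_0-t_0^{-1}\log(\bar\alpha\sqrt{2\pi}\,t_0)+o(1/t_0)$. Since $\tau-t_0=\gamma t_0$,
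$$\Phi(t_\alpha-\tau)\sim\frac{p^{-\zeta}(\bar\alpha\sqrt{2\pi}\,t_0)^{-\gamma}}{\sqrt{2\pi}\,\gamma t_0},$$
which is (2). ∎

Three further lemmas are needed for Theorem 3.1. The first shows that the odds (3) hardly depend on the boundary of the window.

Fix $j$, and fix a measure $\nu$ on $\{\tau/2\le|b|\le2B\tau\}$ with total mass in $[\epsilon/2,2\epsilon]$. For given constants $c_1,C_1$, call $(N,y,\Gamma)$ *admissible* if:

- $N\supset N_j^-(K-1)$ and $|N|\le e^{C_1K^2}$;
- $\Gamma$ is symmetric and within $p^{-c_1}$ of $\Omega$ entrywise on $N\times N$;
- $\|y_T\|_2\le C_1\tau$ for all $T\subset N$ with $|T|\le K$.

**Lemma 6.3.** *(i) There is a constant $m$ with the following property for every admissible triple. Each sum in (3), with or without the restriction $|S|\le K$, equals $1+O(p^{-c})$ times the same sum restricted to $|S|\le m$ and computed with $\Gamma=\Omega$.*

*(ii) If two admissible triples satisfy $y_i-y_i'=O(\ell^{-3/2})$ on $N_j^-(K-1)$, then the ratio of their odds is $1+O(1/\ell)$.*

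**Proof.** (i) We have $\lambda_{\min}(\Gamma_{NN})\ge1/(2A)$. Call $i$ active if $|y_i|>\tau/(8A)$. Since $K\to\infty$, admissibility bounds the number of active nodes by a constant. For $|b_i|\ge\tau/2$, the quantity $b_iy_i-b_i^2/(4A)$ is at most $Ay_i^2$, and it is nonpositive if $i$ is inactive. Therefore
$$Z(S)\le p^C(2\epsilon)^{|S|}\ \text{ always},\qquad Z(S)\le(2\epsilon)^{|S|}\ \text{ if $S$ has no active node}.\tag{7}$$
The numerator is at least $Z(\{j\})\ge p^{-C}$, and the denominator is at least $1$. Since $2\epsilon|N|\le p^{-\vartheta/2}$, the sets larger than a suitable constant $m$ contribute a fraction $O(1/p)$ of either sum. On sets of bounded size, replacing $\Gamma$ by $\Omega$ changes $Z$ by a factor $1+O(p^{-c})$.

(ii) Take $\Gamma=\Omega$, and measure distances in $\mathcal G^-$. If $S$ and $T$ are disjoint sets of bounded size with no edge between them, the cross term in the exponent is $O(\tau^2\ell^{-2})$. Thus
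$$Z(S\cup T)=Z(S)Z(T)(1+O(1/\ell)).\tag{8}$$
Choose an integer $\rho\in(m,K-1-m)$ such that no node active for $y$ or $y'$ has distance from $j$ in $[\rho-m,\rho+m]$. This is possible because $K\to\infty$.

Suppose that $|S|\le m$ and that $S$ contains a node at distance exactly $\rho$. The component $T$ of $S$ containing that node contains neither $j$ nor an active node. By (7) and (8), $Z(S)\le2(2\epsilon)^{|T|}Z(S\setminus T)$. Summing over $T$ shows that these sets contribute a fraction $O(p^{-\vartheta/2})$ of either sum.

Up to a relative error $O(p^{-c})$, we may therefore sum over the sets $S_1\cup S_2$ with $|S_1|,|S_2|\le m$, where $S_1$ lies at distance less than $\rho$ and $S_2$ at distance greater than $\rho$. By (8), both sums factorize, and the sum over $S_2$ cancels. Finally, replacing $y$ by $y'$ changes each $Z(S_1)$ by a factor $1+O(\tau\ell^{-3/2})$. ∎

Call a signal $k$ *isolated* if it is the only signal in $N_k^+(2K+2)$ and $|W_i|\le w/4$ on that ball. Call it *typical* if, in addition, $\lfloor\beta_k\rfloor$ is dense.

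**Lemma 6.4.** *The following hold w.h.p.*

*(i) $\mathcal P$ contains every isolated signal and differs from the set of signals in $O(\kappa s)$ indices. In particular, $\hat s=s(1+O(\kappa))$.*

*(ii) At most $q^2s$ signals are not isolated, and $O(\tau qs)$ are not typical. Every dense integer is within $0.8w$ of $\operatorname{supp}h$, and Step 3 is feasible.*

*(iii) Outside a set $\mathcal E$ of size at most $\sqrt q\,s$, each $j$ is of one of three types:*

- *Type I: $j$ is a signal, and (b) holds with $k=j$.*
- *Type II: $j$ is null, and (b) holds with some $k\ne j$.*
- *Type III: $j$ is null, (a) holds, and $\tilde Y_j=W_j+O(\ell^{-3/2})$.*

**Proof.** (i) Fix $c_2>0$ with $2c_2<\min(1/A,\,1-\sqrt{\vartheta/r})$. Call a signal $k$ clear if it is alone in $N_k^+(2)$ and $|W_i|\le c_2\tau$ on $N_k^+(1)$. Isolated signals are clear. By Lemma 6.1(iv), at most $sp^{-c}$ signals are not clear.

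By (C2), $|\Omega_{ik}|\le1-1/A$ for $i\ne k$. So (6) shows that a clear signal $k$ is a peak, that none of its neighbors is a peak, and that $|\tilde Y_k|\ge(1-2c_2)\tau$. The least integer $t_*$ with $p\bar\Phi(t_*)\le\kappa s/2$ satisfies $t_*\sim t_0$. Hence $\hat t\le t_*$, and $\mathcal P$ contains all clear signals.

Any other $j\in\mathcal P$ either lies within $\mathcal G^-$-distance one of a signal that is not clear, or has no signal in $N_j^-(1)$. There are $O(sp^{-c})$ indices of the first kind. Those of the second kind have $|W_j|\ge\hat t-O(\ell^{-3/2})$. Apply Lemma 6.1(iv) at each integer $t\le t_*$. It bounds their number by
$$Cp\bar\Phi(\hat t)+p^{o(1)}\le C\kappa|\mathcal P|+p^{o(1)}.$$
This gives $|\mathcal P|\le2s$, and then (i).

(ii) A given index is a non-isolated signal with probability at most $\epsilon\Lambda(\epsilon+2e^{-cw^2})=o(\epsilon q^2)$. Lemma 6.1(iv) gives the first count. An isolated signal has $|\tilde Y_k-\beta_k|\le w/4+o(1)$. So a non-dense integer equals $\lfloor\beta_k\rfloor$ for fewer than $q\hat s$ isolated signals. There are $O(\tau)$ possible integers, which gives the second count.

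Among the $q\hat s$ or more indices that make an integer dense, one is an isolated signal. Hence that integer is within $0.8w$ of $\operatorname{supp}h$. The number of dense integers is thus between $1$ and $C\tau<1/q$, so Step 3 is feasible.

(iii) Put in $\mathcal E$ every $j$ such that $N_j^+(K+1)$ contains a signal that is not typical. Add every $j$ such that $W_T'\Omega_{TT}^{-1}W_T>(t_0+w/2)^2$ for some $T\subset N_j^+(K)$ with $|T|\le K$. For each $T$, the latter event has probability at most $e^{-(t_0+w/4)^2/2}\le\epsilon q^2$. By (ii) and Lemma 6.1(iv), $|\mathcal E|\le C\Lambda\tau qs\le\sqrt q\,s$.

Let $j\notin\mathcal E$. If $N_j^+(K+1)$ contains a signal $k$, then $k$ is typical and is the only signal there. By (6), condition (b) holds with this $k$ and $x=\lfloor\beta_k\rfloor$. Otherwise $\tilde Y=W+O(\ell^{-3/2})$ on $N_j$, and (a) holds. ∎

In particular, every point of $\mathcal A$ is within $2w$ of $\operatorname{supp}h$, so Lemma 6.3 applies to $\hat\nu$. The triple $(N_j,\tilde Y,G)$ is admissible by (6) and Lemma 6.1(ii).

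**Lemma 6.5.** *W.h.p. the following hold for all $j$, with $Z$ computed from $\hat\nu$ and $|S|\le K$.*

*(i) If (a) holds, then for nonempty $S\subset N_j$,*
$$Z(S)\le p^{o(1)}\epsilon^{|S|-1}\max_{b\in\mathcal A^S}e^{-(\|b\|_\Omega-t_0)^2/2}.\tag{9}$$
*The denominator of $\hat O_j$ is $1+o(1)$, and $\hat O_j\le p^{-c}$.*

*(ii) Suppose that (b) holds with $(k,x)$. If $k\notin N_j$, adjoin it to the window with $y_k=G_{kk}x$. This changes $\hat O_j$ by a factor $1+o(1)$. On the resulting window,*
$$\frac{Z(S)}{Z(\{k\})}\le p^{o(1)}\epsilon^{|S|-1}\max_{b\in\mathcal A^S}e^{-\|b-xe_k\|_\Omega^2/2}.\tag{10}$$
*Moreover, $\hat O_j\le p^{-c}$ if $k\ne j$, and $\hat O_j\ge p^c$ if $k=j$.*

**Proof.** (i) By (a) and Cauchy–Schwarz, $b'\tilde Y\le(t_0+2w)\|b\|_\Omega$. Completing the square and using $e^{t_0^2/2}=1/\epsilon$ gives (9). Its right side is at most $p^{-\zeta+o(1)}$ for $|S|=1$, and at most $p^{-\vartheta+o(1)}$ for $|S|\ge2$. There are only $p^{o(1)}$ sets.

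(ii) The claim about adjoining $k$ follows from Lemma 6.3(ii). On the window,
$$b'y-\tfrac12\|b\|_G^2=\tfrac12x^2G_{kk}-\tfrac12\|b-xe_k\|_\Omega^2+O(K\tau w),$$
and $K\tau w=o(\ell)$. Since $\hat h([x-w,x+w])\ge q$, we get $Z(\{k\})\ge\epsilon\,p^{-o(1)}e^{x^2G_{kk}/2}$, and (10) follows.

For $S=\emptyset$, the right side of (10) is at most $p^{\vartheta-r+o(1)}$. Any other $S\ne\{k\}$ contains an index different from $k$, so $\|b-xe_k\|_\Omega^2\ge(\tau-2w)^2/A$. Thus $Z(\{k\})$ exceeds the sum of all other weights by a factor $p^c$. ∎

**Proof of Theorem 3.1.** By Lemmas 6.4 and 6.5, outside $\mathcal E$ we have $\hat O_j\ge1$ exactly when $j$ is a signal. Fewer than $\hat R$ indices therefore have $\hat O_j\ge1$, and all of them are rejected. Step 5 adds only members of $\mathcal E$. Hence w.h.p.
$$\mathrm{TP}=s(1+O(\sqrt q)),\qquad R=\frac{s}{1-\alpha}(1+O(\sqrt q)).\tag{11}$$
This gives the claims about error rates.

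On the same event, Step 3 is a linear program with $p^{o(1)}$ variables and constraints. Each window has $p^{o(1)}$ relevant subsets, and each $Z(S)$ is a sum of at most $(C\tau/\kappa)^K=p^{1+o(1)}$ terms. So the running time is polynomial. ∎

For Theorem 3.2 we need relative accuracy of the fitted mixture, including far outside the range of the data. We obtain it by analytic continuation in the variance. Combining a linear program with Hadamard's three-lines theorem follows an idea that Polyanskiy, Suresh and Wu (2017) used for population recovery.

**Lemma 6.6.** *Assume (M). For each fixed $C_2$, w.h.p.,*
$$\sup_{|y|\le C_2\tau}\left|\frac{\int e^{-(b-y)^2/2}\,\hat h(db)}{\int e^{-(b-y)^2/2}\,h(db)}-1\right|\le\frac1\ell .$$

**Proof.** *Support.* Apply Chernoff's bound to $O(\tau)$ intervals. It shows that for every $b\in\operatorname{supp}h$, at least $s\ell^{-A}/2$ coefficients lie in $[\lfloor b\rfloor-1,\lfloor b\rfloor+2]$. The isolated ones make $\lfloor b\rfloor$ dense. So both $h$ and its rounding to $\kappa\mathbb Z$ are supported in $\mathcal A$. By (M) and Lemma 6.4(ii), the rounded measure is feasible in Step 3.

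*Additive error.* By Lemma 6.1(iv), at most $\kappa s$ signals $j$ have another signal $k$ with $|\Omega_{jk}|>\kappa$. For the other signals, Lemma 6.1(i) and (iii) give $\tilde Y_j=\beta_j+W_j+O(\kappa\tau)$. By Lemma 6.4(i), the empirical average in Step 3 is therefore within $O(\kappa\ell\tau)$ of the average of $e^{\mathrm i\xi(\beta_j+W_j)}$ over all signals.

Given $\beta$, this last average is an $O(\ell/\sqrt s)$-Lipschitz function of $g$. Apply Gaussian concentration, and then Hoeffding's inequality to the nonzero $\beta_j$. The average is within $p^{-c}$ of $e^{-\xi^2/2}\int e^{\mathrm i\xi b}h(db)$ at all grid frequencies.

The objective at the rounded $h$ is thus $O(\kappa\ell\tau)$, and so is the objective at $\hat h$. It follows that $\mu=\hat h-h$ satisfies
$$\sup_{\xi\in\mathbb R}\ e^{-\xi^2/2}\Big|\int e^{\mathrm i\xi b}\mu(db)\Big|\le\kappa^{1/2}.\tag{12}$$
To pass from the grid to $\mathbb R$, we used that this function of $\xi$ is $O(\tau)$-Lipschitz, and is at most $2e^{-\ell^2/2}$ for $|\xi|>\ell$.

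*Relative error.* Fix $|y|\le C_2\tau$, and let $d=\operatorname{dist}(y,\mathcal A)=O(\tau)$. For $\operatorname{Re}\sigma\ge1/2$, define the analytic function
$$F(\sigma)=\sigma^{-1/2}\int\exp\Big(-\frac{(b-y)^2-d^2}{2\sigma}\Big)\mu(db).$$
Since $\mu$ is supported in $\mathcal A$ and $\operatorname{Re}(1/\sigma)>0$, we have $|F|\le3$ everywhere. On the line $\operatorname{Re}\sigma=K^2$, use the identity
$$\sigma^{-1/2}e^{-u^2/(2\sigma)}=(2\pi)^{-1/2}\int e^{-\sigma\xi^2/2+\mathrm i\xi u}\,d\xi$$
and (12). They give $|F(\sigma)|\le e^{d^2/(2K^2)}\kappa^{1/2}\le\kappa^{1/4}$. The three-lines theorem on the strip $1/2\le\operatorname{Re}\sigma\le K^2$ now yields
$$|F(1)|\le3\kappa^{1/(8K^2)}=3e^{-\ell/(8K^3)}.$$
On the other hand, (M) and Lemma 6.4(ii) give
$$\int e^{-(b-y)^2/2}h(db)\ge\ell^{-A}e^{-(d+2w+1)^2/2}\ge e^{-d^2/2-C\ell^{3/4}}.$$
The relative error is therefore at most $3\exp\{-\ell/(8K^3)+C\ell^{3/4}\}\le1/\ell$. ∎

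**Proof of Theorem 3.2.** Put $\nu=\epsilon h/(1-\epsilon)$. For each $j$, let $N=N_j^-(K)$ and
$$\pi_j=P(\beta_j\ne0\mid X,Y,\beta_{N^c}).$$
Every rule $\delta$ satisfies $E\,\mathrm{FN}(\delta)=E\sum_j\pi_j(1-\delta_j)$. By Bayes' formula, $\pi_j/(1-\pi_j)$ is the ratio in (3) without the size restriction, with $\Gamma=G$ and
$$y=G_{NN}\beta_N+(X'z)_N .$$
Let $\hat\pi_j$ and $\pi_j^\circ$ be the probabilities whose odds are $\hat O_j$ and $O_j(N,\Omega_{NN}\beta_N+W_N^\circ,\Omega,\nu)$, respectively. We claim that w.h.p., for all $j$,
$$\pi_j=\pi_j^\circ(1+O(1/\ell)),\qquad \hat\pi_j=\pi_j^\circ(1+O(1/\ell)).\tag{13}$$

By Lemma 6.1 and (6), the three triples are admissible, and their vectors agree up to $O(\ell^{-3/2})$ on $N_j^-(K-1)$. By Lemma 6.3, it remains only to replace $\hat\nu$ by $\nu$ in $Z(S)$, for $|S|\le m$ and $\Gamma=\Omega$. Do this one coordinate at a time. As a function of $b_i$, the integrand is a positive multiple of $e^{-(b_i-y')^2/2}$, where $|y'|\le C\tau$. By Lemmas 6.6 and 6.4(i), each replacement costs a factor $1+O(1/\ell)$. This proves (13).

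Let $\delta_j^\circ$ threshold $\pi_j^\circ$ at a common constant $\lambda\ge0$, with independent randomization at ties. Choose $\lambda$ and the randomization so that $E\sum_j\delta_j^\circ=s/(1-\alpha)$. By Lemma 6.1(iv), w.h.p.
$$\sum_j\delta_j^\circ\le\frac{(1+2\kappa)s}{1-\alpha}\le\hat R .$$
The LPT rule $\hat\delta$ rejects the $\hat R$ largest values of $\hat\pi_j$. Hence w.h.p.
$$\sum_j\hat\pi_j(1-\hat\delta_j)\le\sum_j\hat\pi_j(1-\delta_j^\circ).\tag{14}$$

Now let $\delta$ be any rule with $\mathrm{mFDR}\le\alpha$. Then $(1-\alpha)E\sum_j\delta_j\le E\,\mathrm{TP}\le s$. Sum the inequalities $(\pi_j^\circ-\lambda)(\delta_j^\circ-\delta_j)\ge0$ and take expectations to get
$$E\sum_j\pi_j^\circ(1-\delta_j^\circ)\le E\sum_j\pi_j^\circ(1-\delta_j).\tag{15}$$
Combining (13)–(15) gives
$$E\,\mathrm{FN}(\hat\delta)\le(1+C/\ell)\,E\,\mathrm{FN}(\delta)+Cp^{1-D}.$$
By Theorem 2.1, $\mathrm{mFNR}^*_\alpha\ge p^{-1-B^2r}$ for large $p$. So the last term is negligible with $D=2+B^2r$. Finally, (11) shows that the denominator of the mFNR of LPT is $p(1-O(\epsilon))$, while that of $\delta$ is at most $p$. Take the infimum over $\delta$. ∎

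**Proof of Theorem 3.3.** The assumption on $h$ gives $\Psi_\alpha=p^{-\zeta+o(1)}$. Fix $\psi\in(0,1)$, and put $t_i=t_\alpha+i\psi/\tau$ for $i=1,2,3$. Define
$$\hat L(t)=\int e^{bt-b^2/2}\,\hat\nu(db),\qquad \hat\lambda=\hat L(t_2).$$
Since $\mathcal A\subset[\tau-2w,B\tau+2w]$, we have $(\log\hat L)'\ge\tau/2$ and $\hat\lambda\le p^{-\zeta+o(1)}<1$.

For each fixed $\psi'>0$, w.h.p. some typical signal has its coefficient in $[\tau,(1+\psi')\tau]$. The constraint in Step 3 then gives $\hat\lambda\ge p^{-((1+\psi')\sqrt r-\sqrt\vartheta)^2-o(1)}$. Taking $\psi'$ small, we get $\hat\lambda\ge p^{-\zeta-c_0/2}$.

Moving each of at most $K$ coordinates by $O(w)$ changes the exponents in (9) and (10) by $o(\ell)$. Therefore (4), (5) and Lemma 6.5 imply the following.

- Under (a), $\hat O_j=(1+o(1))\hat L(\tilde Y_j)+o(\hat\lambda)$. So $\hat O_j<\hat\lambda$ if $\tilde Y_j\le t_1$, and $\hat O_j>\hat\lambda$ if $\tilde Y_j\ge t_3$.
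- Under (b), $\hat O_j<\hat\lambda$ if $k\ne j$, and $\hat O_j>\hat\lambda$ if $k=j$.

An index with $\hat O_j\ge\hat\lambda$ is thus a signal, a member of $\mathcal E$, or a Type III index with $W_j\ge t_1-O(\ell^{-3/2})$. By Lemma 6.1(iv), there are at most $s(1+\bar\alpha e^{-c\psi}+o(1))<\hat R$ such indices. All of them are rejected.

Suppose that a signal $j$ is missed. By Step 5, either (a) holds and $\tilde Y_j<t_3$, or (b) holds with some $k\ne j$. By Lemma 6.1(ii), there is an integer $1\le\rho\le C$ such that no signal lies at $\mathcal G^-$-distance exactly $\rho$ from $j$. In case (b), choose $\rho$ so that $k$ does not lie at that distance either. Let $S$ be the set of signals at distance less than $\rho$. Then (6) holds with this $S$ throughout $N_j^-(\rho-1)$.

First consider case (a), together with case (b) when $k$ is at distance greater than $\rho$. In the latter case, $|\tilde Y_i|\le2w$ on $S$. So in both cases $\tilde Y_j<t_3$ and $\beta_S'\tilde Y\le(t_0+w+o(1))\|\beta_S\|_\Omega$. By (6), one of the following events occurs:
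$$S=\{j\}\quad\text{and}\quad\beta_j+W_j\le t_\alpha+4\psi/\tau,\tag{16}$$
$$|S|\ge2\quad\text{and}\quad\beta_S'W/\|\beta_S\|_\Omega\le t_0+2w-\|\beta_S\|_\Omega .\tag{17}$$
In the remaining case, $v=\beta_S-xe_k$ is supported in $N_j^-(\rho-1)$, where $|(\Omega v)_i+W_i|\le2w$. Since $v$ has a bounded number of nonzero entries,
$$v'W/\|v\|_\Omega\le Cw-\|v\|_\Omega .\tag{18}$$

Event (16) has probability at most $e^{C\psi}\epsilon\Psi_\alpha$. For (17) and (18), take a union bound over the $p^{o(1)}$ deterministic choices of $(S,k,x)$. All members of a given $S$ are signals with probability $\epsilon^{|S|}$. Given $\beta$, the left sides of (17) and (18) are standard normal. By (4) and (5), the total probability is at most $\epsilon p^{-\zeta-c_0+o(1)}=o(\epsilon\Psi_\alpha)$.

Letting $\psi\downarrow0$ gives $\mathrm{mFNR}(\mathrm{LPT})\le(1+o(1))\epsilon\Psi_\alpha$. Theorem 2.1 gives the matching lower bound, both for LPT and for $\mathrm{mFNR}^*_\alpha$. Finally, LPT run at any $\alpha'<\alpha$ eventually has $\mathrm{mFDR}\le\alpha$, and $\limsup_p\Psi_{\alpha'}/\Psi_\alpha\to1$ as $\alpha'\uparrow\alpha$. Hence $\mathrm{mFNR}^*_\alpha\sim\epsilon\Psi_\alpha$. ∎

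**Proof of Corollary 3.1.** In that setting, each row of $\Omega$ has absolute sum at most $\omega_0<1/2$ on each side of the diagonal. This gives (C2). The support of $h$ lies in $[\tau,(1+\eta)\tau]$, and their definition of $\eta$ gives $\eta\le2\vartheta^2/(\vartheta+r)\le\sqrt{\vartheta/r}$. Take $B=1+\eta$. The mean of $h$ is at most $\tau(1+o(1))$, so Markov's inequality gives $h([\tau,(1+\psi)\tau])\to1$.

Let $u\ne0$ have support $S$, with all nonzero entries of modulus at least $1$. Then
$$\|u\|_\Omega^2\ge\sum_{i\in S}u_i^2\Big(1-\sum_{k\in S,\,k\ne i}|\Omega_{ik}|\Big)\ge1 .$$
Indeed, this is immediate if $|S|=1$. If $|S|\ge2$, all terms are positive, and the first and last indices of $S$ each contribute at least $1-\omega_0$.

This gives (4) with $c_0=\vartheta$. If $k\notin S$, the left side of (5) is at least $r>\zeta+\vartheta$. If $k\in S$ and $|S|\ge2$, then $\|u-ve_k\|_\Omega\ge1-\eta$, so the left side is at least $\vartheta+\zeta$. Thus (S) holds. The last claim follows from $\Psi_\alpha\le\Phi(t_\alpha-\tau)$. ∎

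**Proof of Theorem 4.1.** *The first case.* We check (S) with $B=1$. The left side of (4) is at least $\vartheta+\zeta$ if some block contains exactly one member of $S$, and at least $\zeta_3$ otherwise. In (5), some block of $u-e_k$ equals $(1,0)$, $(1,-1)$ or $(1,1)$, up to order and sign. The left side is then at least $r$, $\zeta_2$ or $\zeta_3$, respectively. So Theorem 3.3 applies.

For the other cases, let $j'$ be the partner of $j$, and let $\psi>0$ be a small constant. Recall that $\tilde Y=\Omega\beta+W+O(p^{-c})$ entrywise w.h.p. Every level-$\alpha$ rule has $E\,\mathrm{FP}\le\bar\alpha s$. Conversely, a rule has level $\alpha$ for large $p$ if
$$E\,\mathrm{FP}\le(\bar\alpha-c/\ell)s\quad\text{and}\quad E\,\mathrm{FN}\le sp^{-c}.\tag{19}$$

*The second case.* Here $a>1/2$. Put $z_\alpha=\bar\Phi^{-1}(\bar\alpha)$. Apply Lemma 6.2 with $J=\{j,j'\}$, $b^0=\tau e_{j'}$ and $b^1=\tau e_j$. Both configurations have probability $\epsilon(1-\epsilon)$, so the average level is at most $\bar\alpha/(1-\epsilon)$. This gives the lower bound.

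For the upper bound, reject $H_j$ when $\tilde Y_j>(1+\psi)t_0$ and at least one of the following holds:
$$\tilde Y_j>(a+\psi)\tau,\qquad \tilde Y_j-\tilde Y_{j'}>-(1-a)\tau+(z_\alpha+1/\ell)\sqrt{2-2a}.$$
The rejection probability is at most $\epsilon p^{-c}$ in an empty block, and at most $\bar\alpha-c/\ell$ when only $j'$ is a signal. When only $j$ is a signal, the miss probability is at most $\Phi(z_\alpha+2/\ell-\tau\sqrt{2-2a})+p^{-\zeta+C\psi}$. When both are signals, it is at most $p^{-\zeta+C\psi}$. Since $\zeta_2<\zeta$, this proves (19) and the upper bound.

*The third case.* Here $a<-1/2$. Apply Lemma 6.2 with $b^0=0$ and $b^1=(\tau,\tau)$, whose probabilities are $(1-\epsilon)^2$ and $\epsilon^2$. This gives the lower bound.

For the upper bound, reject $H_j$ when $\tilde Y_j>(1+\psi)t_0$, and also when both
$$\tilde Y_j>(a+\psi)\tau\quad\text{and}\quad \tilde Y_j+\tilde Y_{j'}>(t_\alpha+1/\ell)\sqrt{2+2a}.$$
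The rejection probability is at most $(\bar\alpha-c/\ell)\epsilon$ in an empty block, and at most $p^{-c}$ when only $j'$ is a signal. When only $j$ is a signal, the miss probability is at most $p^{-\zeta+C\psi}$. When both are signals, it is at most $\Phi(t_\alpha+2/\ell-\tau\sqrt{2+2a})+p^{-r+C\psi}$. Since $\zeta_3<\zeta$, this proves (19) and the upper bound.

*The case $\zeta_2<\zeta$ and $\alpha>1/2$.* Reject both members of a block if either $\tilde Y_j$ or $\tilde Y_{j'}$ exceeds $t_0$. Since $a>0$, we have $E\,\mathrm{FN}\le sp^{-\zeta+o(1)}$. Also $E\,\mathrm{FP}\le(1+o(1))s$, so $\mathrm{mFDR}\le1/2+o(1)$. Theorem 2.1 gives the matching exponent. ∎

**Proof of Theorem 4.2.** Work first under $h$. The rule $\tilde Y_j>t_\alpha+1/\ell$ satisfies (19). Together with Theorem 2.1, it shows that $\mathrm{mFNR}^*_\alpha\sim\epsilon\Phi(t_\alpha-B\tau)$.

Let $T_j=G_{jj}\beta_j+(X'z)_j$, which is a function of the data and $\beta_{-j}$. Let $a_+$ and $a_-$ be the average null probabilities of $\{\delta_j=1,T_j>0\}$ and $\{\delta_j=1,T_j\le0\}$. Then $a_++a_-\le(\bar\alpha+o(1))\epsilon$. When $\beta_j=b\in\{B\tau,-\tau\}$, the probability that $T_j$ has the wrong sign is at most $e^{-b^2/2}p^{o(1)}=o(\Phi(t_\alpha-|b|))$.

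Apply Lemma 6.2 to the tests $\delta_j1\{T_j>0\}$. Optimality under $h$ forces $\bar\Phi^{-1}(a_+)\le t_\alpha+o(1/\tau)$. Hence $a_+\ge(\bar\alpha-o(1))\epsilon$ and $a_-=o(\epsilon)$, so $\tau(\bar\Phi^{-1}(a_-)-t_\alpha)\to\infty$.

Now apply the lemma to $\delta_j1\{T_j\le0\}$ with $b^1=-\tau$. The average miss probability at $\beta_j=-\tau$, divided by $\Phi(t_\alpha-\tau)$, tends to infinity. The law of $\beta_{-j}$ under $h'$ dominates $(1-p^{-2})^p$ times its law under $h$. Therefore, under $h'$,
$$\frac{\mathrm{mFNR}}{\epsilon p^{-2}\Phi(t_\alpha-\tau)}\to\infty .$$
In contrast, consider the rule that rejects when $\tilde Y_j<-t_\alpha-1/\ell$ or $\tilde Y_j>\tau$. Under $h'$ it satisfies (19), and its mFNR is at most
$$(1+o(1))\,\epsilon p^{-2}\Phi(t_\alpha-\tau)+\epsilon p^{-r(B-1)^2+o(1)}.$$
The second term is negligible because $r(B-1)^2>2+\zeta$. ∎
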